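# Wavelet Deconvolution with Non-Regular Long-Range Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate of convergence is determined, up to logarithmic factors, for periodic deconvolution with fractionally integrated errors whose innovations have a sharp endpoint, as uniform and exponential variables do. The result covers Besov classes and every $L_p$ loss, and the rate is attained by an adaptive hard thresholding wavelet estimator. In the dense phase the known Gaussian rate is beaten by a power of the sample size. In the sparse phase it is not, however sharp the endpoint, because the unobserved past of the errors acts as Gaussian noise. The same mechanism makes the rate depend on the phase of the convolution kernel. It also settles the estimation of a constant mean: when the correlations decay with exponent $\alpha$, the exact minimax rate is $(n\log^2 n)^{-\alpha/2}$.

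## 1. Introduction

We wish to recover a 1-periodic function $f$ from the observations
$$
Y_t=K*f(t/n)+e_t,\qquad t=1,\dots,n, \tag{1}
$$
where $K$ is a known kernel with degree of ill-posedness $\nu\ge0$. The errors form the FARIMA sequence
$$
e_t=\sum_{k\ge0}b_k\eta_{t-k},\qquad \sum_{k\ge0}b_kz^k=(1-z)^{-d},\qquad 0<d<\tfrac12,
$$
with i.i.d. innovations $\eta_t$. They are long-range dependent (LRD): the covariance at lag $k$ is of order $k^{-\alpha}$, where $\alpha=1-2d$.

For Gaussian errors this problem is well understood. The direct case $\nu=0$ was studied by Hall and Hart (1990) and Wang (1996), and the indirect case by Wang (1997). Wishart (2013) extended the WaveD method of Johnstone et al. (2004) to fractional Brownian noise and used model (1) for its simulation. Over the Besov class $\mathcal B^s_{\pi,r}$, his bound on the $L_p$ error is $n^{-\rho_G}$ up to logarithms, with
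$$
\rho_G=\min\left\{\frac{\alpha s}{2s+2\nu+\alpha},\ \frac{\alpha(s-1/\pi+1/p)}{2s+2\nu+\alpha-2/\pi}\right\}. \tag{2}
$$
The two terms are the dense and the sparse exponent. Multichannel versions are given by Benhaddou et al. (2014) and Kulik et al. (2015). Schmidt-Hieber (2014) relates the discrete and continuous Gaussian regression models.

The usual reading of (2) is that long memory slows estimation. To our knowledge, however, the lower bounds behind this reading are Gaussian. They do not say how much of the loss is caused by the memory itself.

The question is sharpest for non-regular innovations, whose distribution function grows like $x^\kappa$, $0<\kappa<2$, at an endpoint of the support. With independent errors of this kind, a location parameter can be estimated at rate $n^{-1/\kappa}$ (Ibragimov and Has'minskii, 1981). A Hölder function can be estimated at rate $n^{-s/(\kappa s+1)}$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). Since the FARIMA filter is invertible, one would guess that (2) remains true with $\alpha$ replaced by
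$$
\alpha_\kappa=\alpha+2/\kappa-1>\alpha .
$$

This guess is false. Inverting the filter requires the errors before time 1. Those errors average very many innovations, so they behave like Gaussian variables. The paper makes three contributions.

First, the minimax exponent is shown to be
$$
\rho=\min\{\rho_1,\rho_2,\rho_3\}=\min\left\{\frac{\alpha_\kappa s}{2s+2\nu+\alpha_\kappa},\ \frac{\alpha(s-1/\pi+1/p)}{2s+2\nu+\alpha-2/\pi},\ \frac\alpha2\right\}. \tag{3}
$$
Thus the dense exponent in (2) depends on the law of the innovations, while the sparse exponent is forced by the memory. The rate is attained by an estimator built from linear programmes and fast Fourier transforms.

Second, for a constant signal the exact minimax rate is shown to be $(n\log^2n)^{-\alpha/2}$, for every $\kappa<2$. The sample mean has rate $n^{-\alpha/2}$. The best linear unbiased estimator improves only its constant (Adenstedt, 1974), and M-estimators are asymptotically equivalent to it under the conditions of Beran (1991) and Koul and Surgailis (1997).

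Third, two kernels whose Fourier coefficients have the same modulus are shown to have different minimax exponents. The bound (2) uses the modulus only.

### 1.1 Outline

Section 2 gives the assumptions and the wavelet framework. Section 3 constructs the estimator and states the main theorem. Section 4 treats the constant signal and the phase of the kernel. The proofs are in Section 5.

## 2. Preliminary framework

Throughout, $n$ is a large power of two. The symbol $\lesssim$ hides constants that depend only on the model and the function class. The letter $D$ denotes an exponent that may be taken arbitrarily large. Inside complex exponentials, $\pi$ is the usual constant.

### 2.1 Errors and kernel

For some $\kappa\in(0,2)$ and positive constants $c,C,\eta_*$, we assume the following.

* **(A1)** $\mathbb E\eta_0=0$, $\mathbb E\exp(c|\eta_0|)<\infty$, and $\eta_0$ has a density $\varphi$ that is bounded away from zero on some interval.
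* **(A2)** $\int(\sqrt{\varphi(x+y)}-\sqrt{\varphi(x)})^2dx\le C|y|^\kappa$ for all $y$.
* **(A3)** $\eta_0\ge-\eta_*$ almost surely, and $P(\eta_0\le-\eta_*+x)\ge cx^\kappa$ for $0\le x\le1$.

Centred uniform and exponential laws have $\kappa=1$. Centred Gamma and Weibull laws with shape $\kappa$ also qualify.

The Fourier coefficients of the real kernel satisfy $\widetilde K(0)=1$. For $\omega\neq0$ they are the values of a smooth function with $\widetilde K(-\omega)=\overline{\widetilde K(\omega)}$ and
$$
|\widetilde K(\omega)|\ge c|\omega|^{-\nu},\qquad |\widetilde K^{(i)}(\omega)|\le C_i|\omega|^{-\nu-i},\qquad |\omega|\ge\tfrac14,\quad i\ge0. \tag{4}
$$
This includes the direct model and periodised Gamma kernels.

We write $b(z)=\Gamma(z+d)/\{\Gamma(d)\Gamma(z+1)\}$, so that $b_k=b(k)$. Stirling's formula gives an asymptotic expansion, which may be differentiated term by term:
$$
b(x)\sim\sum_{i\ge0}c_ix^{d-1-i}\quad(x\to\infty),\qquad c_0=1/\Gamma(d). \tag{5}
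$$

### 2.2 Periodised Meyer wavelet basis

Let $\psi$ be a Meyer wavelet whose Fourier transform $\widetilde\psi$ is $C^\infty$ and supported in $1/3\le|\omega|\le4/3$. At level $j\ge0$ we always write
$$
N=2^j,\qquad \ell=n/N .
$$
Put $\Psi_{j,k}(x)=\sum_{l\in\mathbb Z}\psi(N(x+l)-k)$ for $0\le k<N$. Then
$$
f=\int_0^1 f+\sum_{j,k}\theta_{j,k}\Psi_{j,k},\qquad \theta_{j,k}=N\int_0^1 f\Psi_{j,k}.
$$
Norms of finite vectors are normalised, so $\|x\|_p=(N^{-1}\sum_k|x_k|^p)^{1/p}$ on $\mathbb R^N$. The unnormalised Euclidean norm is written $\|\cdot\|_{\ell^2}$. For $1\le p\le\infty$ we have $\|\sum_k\theta_{j,k}\Psi_{j,k}\|_p\asymp\|\theta_j\|_p\lesssim\|f\|_p$ (Meyer, 1992).

### 2.3 Functional class

For $1\le\pi,r\le\infty$, the ball $\mathcal B^s_{\pi,r}(A)$ consists of those $f$ with
$$
\Big|\int_0^1 f\Big|+\Big(\sum_{j\ge0}\big(2^{js}\|\theta_j\|_\pi\big)^r\Big)^{1/r}\le A .
$$
We use three standard facts (see Schmeisser and Triebel, 1987).

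* **(F1)** Under (4), convolution with $K$ is an isomorphism from $\mathcal B^u_{q,r}$ onto $\mathcal B^{u+\nu}_{q,r}$.
* **(F2)** For integers $i\ge0$, $\mathcal B^i_{q,1}\subset W^i_q\subset\mathcal B^i_{q,\infty}$. If $u=\lambda u_0+(1-\lambda)u_1$ with $u_0<u<u_1$, then $\|g\|_{\mathcal B^u_{q,1}}\lesssim\|g\|_{\mathcal B^{u_0}_{q,\infty}}^\lambda\|g\|_{\mathcal B^{u_1}_{q,\infty}}^{1-\lambda}$.
* **(F3)** If $T$ is a trigonometric polynomial of degree $O(2^i)$, the vector of suprema of $|T|$ over $N$ equal subintervals of $[0,1]$ has $q$-norm $\lesssim\max(1,2^i/N)^{1/q}\|T\|_q$.

## 3. Function estimation method

### 3.1 Construction

Fix an integer $R\ge2$, which limits the smoothness to which the method adapts. Put
$$
\Lambda=(\log n)^{2+2/\kappa},\qquad w(\ell)=\Lambda\ell^{-1/\kappa}.
$$

*Circular differencing.* Define $a_k$ by $\sum_k a_kz^k=(1-z)^d$, so that $\sum_k|a_k|=2$. Extend the data periodically and compute $Z_t=\sum_{k\ge0}a_kY^{\rm per}_{t-k}$, which is a discrete Fourier multiplier. For $1\le t\le n$,
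$$
Z_t=M_t+\eta_t,\qquad M_t=m(t/n)+Q_t,\qquad Q_t=\sum_{u\ge0}a_{t+u}\,(e^{\rm per}_{-u}-e_{-u}). \tag{6}
$$
Here $m(x)=\sum_ka_k\,K*f(x-k/n)$ has Fourier coefficients $H(\omega)\widetilde f(\omega)$, where
$$
H(\omega)=(1-e^{-2\pi\mathrm i\omega/n})^d\,\widetilde K(\omega).
$$
The term $Q_t$ is the error made by not knowing the past.

*Lower envelope.* Let $W_t=Z_t+\eta_*$, so that $W_t\ge M_t$. For dyadic $\ell\le n$, let $I_\ell(t)$ be the dyadic block of $\{1,\dots,n\}$ of length $\ell$ that contains $t$. Among polynomials $P$ of degree less than $R$ with $P\le W$ on this block, choose one with the largest sum over the block. Set $\widehat M_{\ell,t}=P(t)$. For $\ell$ below a constant $\ell_0(R)$, set $\widehat M_{\ell,t}=W_t$ instead.

Let $\widehat M_t=\widehat M_{\ell,t}$ for the largest dyadic $\ell$ such that
$$
|\widehat M_{\ell,t}-\widehat M_{\ell',t}|\le\xi_0\,w(\ell')\quad\text{for all dyadic }\ell'\le\ell .
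$$
This step follows Jirak et al. (2014), with a local bandwidth rule as in Lepski et al. (1997).

*Thresholding.* Let $j_1$ be the largest level with $N\le n/(8R)$. For $j\le j_1$ define
$$
V_{j,k}(x)=\sum_{\omega\ne0}\frac{\widetilde\psi(\omega/N)}{\overline{H(\omega)}}\,e^{2\pi\mathrm i\omega(x-k/N)},\qquad \widehat\theta_{j,k}=\frac1n\sum_{t=1}^n\widehat M_tV_{j,k}(t/n).
$$
By Parseval's identity, $\int_0^1mV_{j,k}=\theta_{j,k}$. The thresholds depend on position as well as level. With $\langle k\rangle=1+\min(k,N-k)$, they are
$$
\lambda_{j,k}=\xi\Lambda\big(\sigma_j+\tau_j\langle k\rangle^{-R}\big),\qquad \sigma_j=N^\nu\ell^{-\alpha_\kappa/2},\qquad \tau_j=N^\nu\ell^{-\alpha/2}.
$$
Here $\tau_j$ is the noise level of the Gaussian theory. It is used only near the point where the record begins. The estimator is
$$
\widehat f=\overline Y+\sum_{j\le j_1}\sum_k\widehat\theta_{j,k}\mathbf 1\{|\widehat\theta_{j,k}|>\lambda_{j,k}\}\Psi_{j,k}.
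$$

### 3.2 Rate of convergence

Let $\mathcal R_n=\inf_{\check f}\sup_{f\in\mathcal B^s_{\pi,r}(A)}\mathbb E\|\check f-f\|_p$, where the infimum is over all estimators in model (1). Put $\beta=s+\nu-d$.

**Theorem 1.** *Assume (A1)–(A3) and (4). Let $1\le p,\pi,r\le\infty$ and $s>1/\pi$, and let $\rho$ be given by (3).*

*(i) $\mathcal R_n\gtrsim n^{-\rho}$.*

*(ii) Suppose that either $\nu\ge d$, or $\beta>1/\pi$ and $\beta\ge\alpha/(2-\kappa)$. Let $R\ge s+\nu+1$. Take $\xi_0$, and then $\xi$, large enough in terms of $\alpha,\kappa,R$ and $K$. Then*
$$
\sup_{f\in\mathcal B^s_{\pi,r}(A)}\mathbb E\|\widehat f-f\|_p\lesssim(\log n)^{4+2/\kappa}\,n^{-\rho}.
$$

**Remark 1.** For finite $p$, we have $\rho>\rho_G$ exactly when $s>(\nu+\alpha/2)(p/\pi-1)$. This is the interior of the Gaussian dense phase. In the sparse phase, and for $p=\infty$, we have $\rho=\rho_G$. Also, $\rho_2<\rho_3$ exactly when $p>2/(2\nu+\alpha)$. This is the side condition in Remark 1 of Wishart (2013), and here it separates two phases.

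**Remark 2.** All three phases occur.

* The term $\rho_1$ is the smallest in the interior of the Gaussian dense phase when $\kappa$ is near 2.
* The term $\rho_2$ can be the smallest even for Hölder classes and quadratic loss. For $\nu=0.7$, $\alpha=0.6$, $\kappa=1$, $s=1$, $\pi=\infty$ and $p=2$, we get $\rho=\rho_2=0.225$, against $\rho_G=0.15$ and $\rho_1=0.32$.
* In the direct model with $\kappa=1$ and $p=2$, every Hölder class with $s\ge1$ has exponent $\rho_3=\alpha/2$. An arbitrarily small $d>0$ therefore removes the faster than root-$n$ rates available with independent errors.

A floor of order $n^{-\alpha/2}$ is also known for random designs with Gaussian errors (Yang, 2001).

**Remark 3.** The estimator does not use $s,\pi,r,A$ or $p$. It does use $\alpha$ and $\kappa$. The hypothesis in (ii) always holds if $\nu\ge1/2$. We have not determined the rate when that hypothesis fails, nor the exact logarithmic factor.

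## 4. The constant signal and the phase of the kernel

When $f$ is known to be constant, the floor $n^{-\alpha/2}$ can be beaten, but only by a power of $\log n$.

**Theorem 2.** *Assume (A1)–(A3), with $\alpha$ and the innovation law known, and let $Y_t=\mu+e_t$ for $1\le t\le n$. Then*
$$
\inf_{\widehat\mu}\sup_{\mu\in\mathbb R}\mathbb E|\widehat\mu-\mu|\asymp(n\log^2n)^{-\alpha/2}.
$$

The estimator first removes the innovations $\eta_1,\dots,\eta_n$. What remains is $\mu$ plus the contribution of the past, which is an analytic function of time. That function is known accurately enough to be continued to times of order $n\log^2n$, where it has decayed further. See Trefethen (2020) for background on the stability of analytic continuation.

The last result shows that the derivative bounds in (4) cannot be dropped.

**Theorem 3.** *Assume (A1), (A2) and (4), with $\nu>d$, $s>0$, $s+\nu>1/2$, $\pi=\infty$ and $p=2$. Let $K^\circ$ have Fourier coefficients $\epsilon_{|\omega|}\widetilde K(\omega)$, where $\epsilon_0=1$ and $\epsilon_1,\epsilon_2,\dots$ are independent random signs. For almost every choice of signs, the minimax risk with the known kernel $K^\circ$ is*
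$$
\gtrsim(\log n)^{-1/2}\,n^{-\alpha s/(2s+2\nu+\alpha-1)}.
$$

If (A3) holds with $\kappa\le1$ and $s+\nu\ge1$, this exponent is strictly smaller than the exponent (3) attained with $K$.

## 5. Proofs

### 5.1 Shifting the unobserved past

Write $e=(e_1,\dots,e_n)$, and let ${\rm TV}$ denote the total variation distance between laws. For product measures, finite or infinite, ${\rm TV}$ is at most the square root of the sum of the squared Hellinger distances of the factors.

Any $\delta\in\mathbb R^n$ can be added to $e$ by shifting $\eta_t$ by $\sum_{k<t}a_k\delta_{t-k}$ for $1\le t\le n$. So (A2) gives
$$
{\rm TV}(e+\delta,e)\lesssim\sqrt n\,\|\delta\|_\infty^{\kappa/2}. \tag{7}
$$
This also holds conditionally on the past.

A direct shift of the past innovations by $(v_u)$ would cost $\sum|v_u|^\kappa$. The next lemma shows that its effect on the data costs only $\sum v_u^2$, as it would for Gaussian innovations.

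**Lemma 1.** *Assume (A1) and (A2), and fix $\gamma>0$. Let $(v_u)$ be supported on $u\ge n^\gamma$ with $\|v\|_{\ell^2}\le1$, and put $h_t=\sum_ub_{t+u}v_u$. Then, uniformly in $v$,*
$$
{\rm TV}(e+h,e)\le C_\gamma\|v\|_{\ell^2}+o(1).
$$

*Proof.* We use the splitting device of Nummelin (1978). By (A1), $\varphi=\varpi\varphi_1+(1-\varpi)\varphi_2$, where $0<\varpi<1$, both $\varphi_i$ are densities, and $\sqrt{\varphi_1}\in C_c^\infty$. Mark each $u\ge0$ independently with probability $\varpi$. Draw $\eta_{-u}$ from $\varphi_1$ if $u$ is marked, and from $\varphi_2$ otherwise. We shall move the shift $v$ onto the marked sites.

Fix an integer $k>1/(\gamma\kappa)$. Let $T_u\ge0$ be the least integer such that $u+T_u,\dots,u+T_u+k-1$ are all marked. The $T_u$ are identically distributed, with geometric tails.

Let $L_i(T_u)$, $0\le i<k$, be the Lagrange weights that extrapolate from these $k$ sites to $u$. Then $|L_i(T_u)|\le(T_u+k)^k$. By (5) and the Lagrange remainder formula,
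$$
\sup_{t\ge1}\Big|b_{t+u}-\sum_iL_i(T_u)\,b_{t+u+T_u+i}\Big|\lesssim(T_u+k)^ku^{d-1-k}.
$$
Define
$$
v'_l=\sum_{(u,i):\,u+T_u+i=l}v_uL_i(T_u),\qquad h'_t=\sum_lb_{t+l}v'_l .
$$
These series converge absolutely almost surely, and $v'$ is supported on marked sites. Since $\sum u^{2d-2}<\infty$, the Cauchy–Schwarz inequality gives $\mathbb E\|h-h'\|_\infty\lesssim n^{-\gamma k}$.

By Minkowski's inequality, $(\mathbb E v_l'^2)^{1/2}\le\sum_{u\le l}|v_u|g_{l-u}$, where
$$
g_i=\big(\mathbb E\,(T_0+k)^{2k}\mathbf 1\{T_0+k>i\}\big)^{1/2}.
$$
The sequence $(g_i)$ is summable, so Young's inequality gives $\mathbb E\|v'\|_{\ell^2}^2\lesssim\|v\|_{\ell^2}^2$.

Condition on the marks. Shifting each $\eta_{-l}$ by $v'_l$ adds $h'$ to $e$. A shift of $\varphi_1$ by $y$ has squared Hellinger cost $O(y^2)$. Hence, conditionally, ${\rm TV}(e+h',e)\lesssim\|v'\|_{\ell^2}$. Apply (7) to $h-h'$ and average over the marks. By Jensen's inequality,
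$$
{\rm TV}(e+h,e)\lesssim\|v\|_{\ell^2}+n^{1/2-\gamma k\kappa/2}. \qquad\square
$$

### 5.2 Proof of Theorem 1(i)

We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Below, $c>0$ is a small constant and $R\ge s+\nu+1$ is an integer.

**The exponents $\rho_2$ and $\rho_3$.** Let $N$ be dyadic with $\ell=n/N\ge n^\gamma$. For a polynomial $P$ of degree at most $R+2$, put
$$
v_u=c\,\ell^{-1/2}P(u/\ell)\mathbf 1\{\ell\le u<2\ell\},\qquad h(z)=\sum_uv_u\,b(z+u),\quad z\ge0.
$$
Choose $P$ with $\sup_{[1,2]}|P|=1$ such that
$$
\sum_uv_u=0,\qquad h^{(i)}(0)=h^{(i)}(n)\quad(0\le i\le R).
$$
This is possible because there are $R+2$ linear conditions on a space of dimension $R+3$. Note that $\|v\|_{\ell^2}\le c$.

By (5) and the first condition,
$$
|h^{(i)}(z)|\lesssim c\,\ell^{-\alpha/2-i}(1+z/\ell)^{d-2}.
$$
By the other conditions, $g(x)=h(nx)$, $0\le x\le1$, extends to a periodic function in $W^{R+1}_\infty$. Therefore
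$$
\|g^{(i)}\|_q\lesssim c\,\ell^{-\alpha/2}N^{i-1/q},\qquad 0\le i\le R+1,\quad 1\le q\le\infty. \tag{8}
$$

We also need a bound in the other direction. Uniformly in $P$ and $y\in[0,1]$, and for a constant $C\ne0$,
$$
c^{-1}\ell^{\alpha/2+R}h^{(R)}(\ell y)=C\int_1^2(y+u)^{d-1-R}P(u)\,du+o(1).
$$
If this integral vanished for all $y\in[0,1]$, it would vanish for all $y>0$ by analyticity. Its expansion at infinity would then show that all moments of $P$ on $[1,2]$ vanish, which is impossible. By compactness, its $L_1[0,1]$ norm is bounded below uniformly in $P$. Hence
$$
\|g^{(R)}\|_p\gtrsim c\,\ell^{-\alpha/2}N^{R-1/p}.
$$

Let $f$ solve $K*f=g$. By (F1) and (F2), with $\lambda=1/(R+1-\nu)$,
$$
\|g^{(R)}\|_p\lesssim\|g\|_{\mathcal B^\nu_{p,\infty}}^\lambda\|g\|_{W^{R+1}_p}^{1-\lambda}\lesssim\|f\|_p^\lambda\|g\|_{W^{R+1}_p}^{1-\lambda}.
$$
Together with (8), this bounds $\|f\|_p$ from below. Interpolating between $i=0$ and $i=R+1$ in (8) bounds the Besov norm from above. The results are
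$$
\|f\|_p\gtrsim c\,\tau_jN^{-1/p},\qquad \|f\|_{\mathcal B^s_{\pi,1}}\lesssim c\,\tau_jN^{s-1/\pi}. \tag{9}
$$

Put
$$
N_0=n^{\alpha/(2s+2\nu+\alpha-2/\pi)}.
$$
The exponent is less than one, and $\tau_jN^{s-1/\pi}\le1$ for $N\le N_0$. For such $N$ and small $c$, the function $f$ lies in the ball. By Lemma 1, the laws of the data under $f$ and under $0$ are within total variation $1/2$. Le Cam's lemma gives $\mathcal R_n\gtrsim\tau_jN^{-1/p}$. The choice $N=1$ gives $n^{-\rho_3}$, and $N\asymp N_0$ gives $n^{-\rho_2}$.

**The exponent $\rho_1$.** Take $N\asymp n^{\alpha_\kappa/(2s+2\nu+\alpha_\kappa)}$, so that $\sigma_j\asymp N^{-s}\asymp n^{-\rho_1}$. The functions
$$
c\,\sigma_j\sum_{N/4\le k\le3N/4}\epsilon_k\Psi_{j,k},\qquad\epsilon_k\in\{0,1\},
$$
lie in the ball. Changing one $\epsilon_k$ changes the mean of $Y_t$ by
$$
h_t=c\,\sigma_j\int\widetilde\psi(y)\widetilde K(Ny)e^{2\pi\mathrm iy(t/\ell-k)}dy,
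$$
up to a periodisation error $O(N^{-D})$. That error is negligible by (7).

Define $v_t$, $t\in\mathbb Z$, by the same formula with $H$ in place of $\widetilde K$. Then $h_t=\sum_{i\ge0}b_iv_{t-i}$. Integration by parts gives
$$
|v_t|\lesssim c\,\ell^{-1/\kappa}(1+|t/\ell-k|)^{-D}.
$$
Thus $\sum_t|v_t|^\kappa\lesssim c^\kappa$. By (A2), neighbouring hypotheses are within total variation $1/2$. Assouad's lemma and the inequality $\|\theta_j\|_1\lesssim\|f\|_p$ give $\mathcal R_n\gtrsim\sigma_j$. $\square$

### 5.3 Stochastic analysis of the lower envelope

Let $\nabla$ be the forward difference. Formula (6) defines $Q_t$ for all $t\ge1$. Let $\mathcal E$ be the event on which
$$
\min_{t\in I}(\eta_t+\eta_*)\le w(|I|)\quad\text{for all intervals }I\subset\{1,\dots,n\}, \tag{10}
$$
$$
|\nabla^iQ_t|\le\Lambda t^{-i-1/2}\quad(0\le i\le R,\ 1\le t\le n),\qquad |\overline e|\le\Lambda n^{-\alpha/2}. \tag{11}
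$$

**Lemma 2.** *$P(\mathcal E^c)\lesssim n^{-D}$ for every $D$.*

*Proof.* Let $L=\log^2n$. If $|I|\ge L$, then by (A3) the bound (10) fails with probability at most $(1-cL/|I|)^{|I|}\le e^{-cL}$. If $|I|<L$, then $w(|I|)\ge L$, and (A1) gives a bound of the same order.

For any interval $I$, the standard deviation of $\sum_{u\in I}x_ue_u$ is $\lesssim|I|^{1-\alpha/2}\max|x_u|$. Also $|\nabla^ia_k|\lesssim k^{-1-d-i}$.

Split the series for $\nabla^iQ_t$ into the ranges $[0,t)$ and $[2^lt,2^{l+1}t)$, $l\ge0$. For the periodic term, stop at $u=n$ and use whole periods after that. Since $d+\alpha/2=1/2$, the standard deviation of $\nabla^iQ_t$ is
$$
\lesssim\sum_{l\ge0}(2^lt)^{-i-1/2}+n^{1-\alpha/2}\sum_{l\ge1}(ln)^{-1-d-i}\lesssim t^{-i-1/2}.
$$
That of $\overline e$ is $\lesssim n^{-\alpha/2}$. These variables are linear forms in the innovations, so Bernstein's inequality and a union bound finish the proof. $\square$

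From now on the hypotheses of Theorem 1(ii) hold. In particular $1/\pi<\beta<R$. Let ${\rm osc}(M,I)$ be the uniform distance on $I$ from $M$ to the polynomials of degree less than $R$. For dyadic $N'<n$ put
$$
x^{N'}_t=n^{-\alpha_\kappa/2}N'^{\,1/\kappa}\,\mathbf 1\big\{{\rm osc}\big(m(\cdot/n),I_{n/N'}(t)\big)>\tfrac12w(n/N')\big\}.
$$
This sequence is constant on blocks, so it can be regarded as a vector in $\mathbb R^{N'}$.

Let $m_i$ be the contribution of wavelet level $i$ of $f$ to $m$. Put $m^\sharp=\sum_{2^i\ge n}m_i$ and $x^n_t=n^d|m^\sharp(t/n)|$.

**Lemma 3.** *For dyadic $N'\le n$,*
$$
\|x^{N'}\|_\pi\lesssim N'^{-\beta},\qquad\|x^{N'}\|_\infty\lesssim n^{-\alpha_\kappa/2}N'^{\,1/\kappa}. \tag{12}
$$
*Let $\chi=(R+1/2)/(\kappa R+1)$, which lies in $(1/2,1/\kappa)$. On $\mathcal E$, for all $t$ and all dyadic $N=n/\ell$,*
$$
|\widehat M_t-M_t|\le C\Lambda\Big(t^{-\chi}+\ell^{-1/\kappa}+n^{-d}\sum_{N\le N'<n}x^{N'}_t\Big), \tag{13}
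$$
*where $C$ depends only on $R,\kappa$ and $\xi_0$.*

*Proof.* We have $\|m_i\|_\pi\lesssim n^{-d}2^{-i\beta}$. For $2^i\le n/8$ this follows from the smoothness of $H$ on the band of level $i$. For larger $i$ it follows from (F1) and $\sum|a_k|=2$.

Apply Taylor's formula and Bernstein's inequality for trigonometric polynomials to the levels with $2^i\le N'$. Bound the other levels by their suprema. By (F3), the vector of oscillations of $m$ over the $N'$ blocks has $\pi$-norm
$$
\lesssim n^{-d}\Big(\sum_{2^i\le N'}(2^i/N')^R2^{-i\beta}+\sum_{2^i>N'}(2^i/N')^{1/\pi}2^{-i\beta}\Big)\lesssim n^{-d}N'^{-\beta}.$$
Since $x^{N'}\le2n^d\,{\rm osc}$, this proves (12) for $N'<n$. The second sum also gives $\|x^n\|_\pi\lesssim n^{-\beta}$. Hence $\|x^n\|_\infty\lesssim1\le n^d$, which completes (12).

Now fix a dyadic block $I$ of length $\ell\ge\ell_0$. Let $P^*$ be a polynomial within $\delta={\rm osc}(M,I)$ of $M$ on $I$, and let $P$ be the fitted polynomial. The polynomial $P^*-\delta$ is feasible. So $F=P-P^*+\delta$ satisfies
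$$
\sum_{t\in I}F(t)\ge0,\qquad F(t)\le\eta_t+\eta_*+2\delta .
$$
Put $S=\max_IF\ge0$. The mean of $|F|$ on $I$ is at most $2S$. Equivalence of norms on polynomials gives $|F|+\ell|F'|\le C_RS$ on the convex hull of $I$.

Thus $F\ge S/2$ on a subinterval of length $\gtrsim\ell$, and (10) gives $S\lesssim w(\ell)+\delta$. We conclude that
$$
|\widehat M_{\ell,t}-M_t|\le C_1\big\{w(\ell)+{\rm osc}(M,I_\ell(t))\big\}.
$$
For $\ell<\ell_0$ this follows from (10) with $|I|=1$.

Take $\xi_0\ge4C_1$. If ${\rm osc}(M,I_\ell(t))\le w(\ell)$, then the same holds for every smaller dyadic length. So $\ell$ passes the selection test, and
$$
|\widehat M_t-M_t|\le(\xi_0+2C_1)\,w(\ell).
$$
Let $\ell_1(t)$ and $\ell_2(t)$ be the largest dyadic $\ell$ for which the oscillation on $I_\ell(t)$ of $m(\cdot/n)$ and of $Q$, respectively, is at most $w(\ell)/2$. Then $|\widehat M_t-M_t|\lesssim w(\ell_1(t))+w(\ell_2(t))$.

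For $\ell\le t/2$, Newton's formula and (11) give ${\rm osc}(Q,I_\ell(t))\lesssim\Lambda\ell^Rt^{-R-1/2}$. Hence $\ell_2(t)\gtrsim t^{\kappa\chi}$ and $w(\ell_2(t))\lesssim\Lambda t^{-\chi}$.

Finally, let $\ell=n/N$. If $\ell_1(t)\ge\ell$, then $w(\ell_1(t))\le w(\ell)$. Otherwise, with $N'=n/(2\ell_1(t))\ge N$, we have $w(\ell_1(t))=2^{1/\kappa}\Lambda n^{-d}x^{N'}_t$. This proves (13). $\square$

### 5.4 The estimated wavelet coefficients

We first record the usual calculation behind the dense and sparse rates.

**Lemma 4.** *Let $u>1/\pi$, $\gamma>0$ and $0<\varepsilon\le1$. Suppose that $x\in\mathbb R^N$ has $\|x\|_\pi\le N^{-u}$ and $\|x\|_\infty\le\varepsilon N^\gamma$. Then*
$$
\|x\|_q\le\varepsilon^{u/(u+\gamma)}+\mathbf 1\{q>\pi\}\,\varepsilon^{(u-1/\pi+1/q)/(u-1/\pi+\gamma)}.
$$

*Proof.* Put $N_1=\varepsilon^{-1/(u+\gamma)}$ and $N_2=\varepsilon^{-1/(u-1/\pi+\gamma)}$. If $N\le N_1$, use the uniform bound. If $N\ge N_1$ and $q\le\pi$, use $\|x\|_q\le N^{-u}$. If $q>\pi$ and $N\ge N_2$, use $\|x\|_q\le N^{-u+1/\pi-1/q}$.

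In the remaining case, $\|x\|_q\le(\varepsilon N^\gamma)^{1-\pi/q}N^{-u\pi/q}$. This is monotone in $N$, and its values at $N_1$ and $N_2$ are the two stated terms. $\square$

We apply the lemma with $\varepsilon=n^{-\alpha_\kappa/2}$. For $(u,\gamma,q)=(s,\nu+\alpha_\kappa/2,p)$, the two terms are $n^{-\rho_1}$ and $n^{-\rho_2'}$. Here $\rho_2'$ is $\rho_2$ with $\alpha_\kappa$ in place of $\alpha$, so $\rho_2'\ge\rho_2$.

**Lemma 5.** *On $\mathcal E$, for $j\le j_1$ and $\xi$ large enough,*
$$
|\widehat\theta_{j,k}-\theta_{j,k}|\le\tfrac12\lambda_{j,k}+y_{j,k},\qquad\text{where }y_{j,k}\ge0\text{ and }\ \|y_j\|_p\lesssim\Lambda(\log n)\,n^{-\rho}.
$$

*Proof.* Write $[x,V]=n^{-1}\sum_tx_tV(t/n)$ and $G_j=N^\nu\ell^d$. Then $\sigma_j=G_j\ell^{-1/\kappa}$ and $\tau_j=G_j\ell^{-1/2}$. By (4), every derivative of $y\mapsto\widetilde\psi(y)/\overline{H(Ny)}$ is $O(G_j)$. Poisson summation gives
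$$
|V_{j,k}(x)|\lesssim G_jN\big(1+N\,{\rm dist}(x,k/N)\big)^{-D}, \tag{14}
$$
where distance is measured on the circle.

The product $(m-m^\sharp)V_{j,k}$ is a trigonometric polynomial of degree less than $n$. Its average over the grid therefore equals its integral, which is $\theta_{j,k}$. Hence
$$
\widehat\theta_{j,k}-\theta_{j,k}=[Q,V_{j,k}]+[\widehat M-M,V_{j,k}]+[m^\sharp(\cdot/n),V_{j,k}]. \tag{15}
$$

Call $x$ an *edge sequence* if its mean absolute value on the $i$th block of length $\ell$ is $\lesssim\ell^{-1/2}\langle i\rangle^{-R}$, for $0\le i<N$. For such a sequence, (14) gives $[|x|,|V_{j,k}|]\lesssim\tau_j\langle k\rangle^{-R}$.

*The first term of (15).* Let $\vartheta$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $N\ge8$ put $Q^0_t=\vartheta(\min(t,n-t)/\ell)\,Q_t$, and for $N<8$ put $Q^0=Q$. Set $Q^1=Q-Q^0$.

The sequence $Q^1$ vanishes within distance $\ell\ge8R$ of both ends of the record, so its differences may be taken cyclically. By (11) and Leibniz's rule, $Q^0/\Lambda$ and $\ell^R\nabla^RQ^1/\Lambda$ are edge sequences.

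Sum by parts $R$ times in $[Q^1,V_{j,k}]$. This divides the Fourier coefficients of $V_{j,k}$ by $(e^{-2\pi\mathrm i\omega/n}-1)^R$. The new function obeys (14) with $\ell^RG_j$ in place of $G_j$. Therefore
$$
|[Q,V_{j,k}]|\lesssim\Lambda\tau_j\langle k\rangle^{-R}.
$$

*The other terms.* The number $t^{-\chi}$ is a weighted geometric mean of $\ell^{-1/\kappa}$ and $t^{-1/2}(\ell/t)^R$. It is also at most $t^{-1/2}$. So
$$
t^{-\chi}\le\ell^{-1/\kappa}+t^{-1/2}\min\{1,(\ell/t)^R\},
$$
and the last term is an edge sequence. By (13)–(15), the first assertion holds with
$$
y_{j,k}=C\Lambda n^{-d}\sum_{N\le N'\le n}[x^{N'},|V_{j,k}|].
$$
None of the constants absorbed into $\xi$ depends on $f$.

*The norm of $y_j$.* Put $\nu'=(\nu-d)_+$ and $1/q=\min\{1,\,1/p+(d-\nu)_+\}$. By (14) and Schur's test, the map $x\mapsto([x,|V_{j,k}|])_k$ has norm $\lesssim G_j=n^dN^{\nu-d}$ for the normalised $q$-norms. Since $\|y_j\|_p\le N^{1/q-1/p}\|y_j\|_q$,
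$$
\|y_j\|_p\lesssim\Lambda N^{\nu-d+1/q-1/p}\sum_{N'\ge N}\|x^{N'}\|_q\le\Lambda\sum_{N'\ge N}\|N'^{\,\nu'}x^{N'}\|_q .
$$
By (12), Lemma 4 applies to each of these $O(\log n)$ terms, with $u=\beta-\nu'$ and $\gamma=1/\kappa+\nu'$.

If $\nu\ge d$, this is the case computed after Lemma 4. If $\nu<d$, the first term of Lemma 4 is $n^{-\alpha_\kappa\beta/(2\beta+2/\kappa)}$. This is at most $n^{-\alpha/2}$ because $\beta\ge\alpha/(2-\kappa)$. The second term occurs only if $q>\pi$. In that case $1/q=1/p+d-\nu$, and the term equals $n^{-\rho_2'}$. $\square$

### 5.5 Proof of Theorem 1(ii)

Work on $\mathcal E$. By separating the cases $y_{j,k}\ge\lambda_{j,k}/4$ and $y_{j,k}<\lambda_{j,k}/4$ in Lemma 5, the error of the thresholded coefficient is at most
$$
3\min(|\theta_{j,k}|,\lambda_{j,k})+7y_{j,k}.
$$
The minimum is at most $\xi\Lambda$ times
$$
\min(|\theta_{j,k}|,\sigma_j)+z_k,\qquad z_k=\min(|\theta_{j,k}|,\tau_j\langle k\rangle^{-R}).
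$$
By Lemma 4, the first vector has $p$-norm $\lesssim n^{-\rho}$.

For the second, recall $N_0$ from Section 5.2. If $N\le N_0$, then
$$
\|z\|_p\lesssim\tau_jN^{-1/p}=n^{-\alpha/2}N^{\nu+\alpha/2-1/p}\le\max(n^{-\rho_3},n^{-\rho_2}).
$$
If $N>N_0$, use $|\theta_{j,k}|\le AB$ with $B=N^{-s+1/\pi}$. Since $\tau_j/B\le(N/N_0)^R$, we have $z_k\lesssim B\min\{1,(N/N_0)^R\langle k\rangle^{-R}\}$. Hence
$$
\|z\|_p\lesssim BN_0^{-1/p}\le N_0^{-(s-1/\pi+1/p)}=n^{-\rho_2}.
$$

Summing over $j\le j_1$ gives an $L_p$ error $\lesssim\Lambda(\log n)^2n^{-\rho}$. The levels $j>j_1$ contribute $\lesssim n^{-s+(1/\pi-1/p)_+}\le n^{-\rho}$. By (11) and (F3), $|\overline Y-\int f|\lesssim\Lambda n^{-\alpha/2}+n^{-s-\nu}$.

It remains to treat $\mathcal E^c$. The constant $\min W$ is feasible in every linear programme, so the norm equivalence used in Lemma 3 gives $|\widehat M_t|\lesssim\max|W|$. Thus $\|\widehat f-f\|_\infty\lesssim n^C(1+\max|e_t|)$. By Lemma 2 and the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is negligible. $\square$

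### 5.6 Proof of Theorem 2

**Lower bound.** We construct a shift of the past whose effect on the data is almost constant. The construction resembles Stieltjes' examples of functions with vanishing moments.

Let $\vartheta\in C_c^\infty(1,2)$ have integral one, and put
$$
\phi(y)=\int\sin(yz)\vartheta(z)\,dz,\qquad F(x)=x^{-d}\phi(x^{-1/2})\mathbf 1\{x>0\}.
$$
The function $\phi$ is odd and Schwartz. So $F$ is smooth, vanishes to infinite order at $0$, and satisfies $F^{(i)}(x)=O(x^{-d-1/2-i})$ at infinity. By Dirichlet's integral, $c_*=\int_{\mathbb R}\phi(y)y^{-1}dy>0$.

Let $U=4B^2n\log^2n$, where $B$ is a large constant. Put $v_u=cU^{-1/2}F(u/U)$ for $u\ge\sqrt n$, and $v_u=0$ otherwise. Then $\|v\|_{\ell^2}\lesssim c$.

We evaluate $h_t=\sum_ub(t+u)v_u$ in three steps.

* Restoring the terms with $u<\sqrt n$ costs $O(n^{-D})$, because $F$ is flat at $0$.
* The $D$th derivative of $u\mapsto b(t+u)F(u/U)$ has $L_1$ norm $O(U^{d-D})$. By Poisson summation, the sum can be replaced by an integral.
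* We insert the first $D$ terms of (5).

The result, uniformly in $1\le t\le n$, is
$$
h_t=cU^{-\alpha/2}\sum_{i<D}c_iU^{-i}J_i(t/U)+O(n^{-D}),\qquad J_i(x)=\int_0^\infty(x+u)^{d-1-i}F(u)\,du .
$$
The substitution $u=y^{-2}$ gives
$$
J_i(x)-c_*\mathbf 1\{i=0\}=\int_{\mathbb R}\frac{y^{2i}(1+xy^2)^{d-1-i}-\mathbf 1\{i=0\}}{y}\,\phi(y)\,dy. \tag{16}
$$
For $0\le x\le n/U$ and $|{\rm Im}\,y|\le B\log n$, we have ${\rm Re}(1+xy^2)\ge3/4$. So the fraction in (16) is analytic in this strip and has uniform polynomial growth there.

Write $\phi$ as a combination of the functions $\phi_\pm(y)=\int e^{\pm\mathrm iyz}\vartheta(z)dz$. On the lines ${\rm Im}\,y=\pm B\log n$, integration by parts gives $|\phi_\pm(y)|\lesssim n^{-B}|y|^{-2D-2}$. Moving the two contours to these lines shows that (16) is $O(n^{-B})$.

Taking $B=D$, we obtain
$$
h_t=\mu_1+O(n^{-D}),\qquad\mu_1=c\,c_0c_*U^{-\alpha/2}.
$$
For large $D$ and small $c$, Lemma 1 and (7) give ${\rm TV}(e+\mu_1,e)\le1/2$. Le Cam's lemma gives the lower bound.

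**Upper bound.** *Step 1: removing the innovations.* Here $m=0$. Compute $\widehat M$ with $R=2$, and put $\widehat\eta_t=Z_t-\widehat M_t$. By (13) with $N=1$, we have $|\widehat\eta_t-\eta_t|\lesssim\Lambda t^{-\chi}$ on $\mathcal E$. Define
$$
X(z)=\sum_{u\ge0}b(z+u)\eta_{-u},\qquad \widehat X_t=Y_t-\sum_{k<t}b_k\widehat\eta_{t-k}.
$$
Since $\chi>1/2$, there is $\gamma>0$ such that
$$
\mathbb E|\widehat X_t-\mu-X(t)|\lesssim\Lambda n^{d-\min(\chi,3/4)}\lesssim n^{-\alpha/2-\gamma},\qquad n/4\le t\le n. \tag{17}
$$
The event $\mathcal E^c$ is negligible as in Section 5.5. The bound is uniform in $\mu$ because $Z$ does not depend on $\mu$.

*Step 2: continuation towards infinity.* The function $X$ is analytic, with values in $L_2(P)$, off the cut $(-\infty,0]$. Let $\delta(z)$ be the distance from $z$ to the cut. Stirling's formula and the reflection formula give $|b(z)|\lesssim|z|^{d-1}$ when $\delta(z)\ge1$. For such $z$,
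$$
\mathbb E|X(z)|^2\lesssim\sum_{u\ge0}|z+u|^{2d-2}\lesssim\delta(z)^{-\alpha}. \tag{18}
$$
Map the unit disc onto the cut plane by $z(\zeta)=\frac n2\big(\frac{1+\zeta}{1-\zeta}\big)^2$. Koebe's quarter theorem gives
$$
\delta(z(\zeta))\ge\tfrac14(1-|\zeta|^2)|z'(\zeta)|\gtrsim n(1-|\zeta|)\,\frac{|1+\zeta|}{|1-\zeta|^3}. \tag{19}
$$

Write $G(\zeta)=\mu+X(z(\zeta))=\sum_{i\ge0}g_i\zeta^i$. Let $k=\lfloor c'\log n\rfloor$, where $c'$ is small. Let $\vartheta_1$ be smooth and even, supported in $[-1,1]$, with $\vartheta_1(0)=1$. Put
$$
S=\sum_{i=0}^k\vartheta_1(i/k)(1-1/k)^ig_i=\int_{-1/2}^{1/2}G(\zeta_x)\,\mathcal K(x)\,dx,
$$
where $\zeta_x=(1-1/k)e^{2\pi\mathrm ix}$ and $\mathcal K(x)=\sum_{l\in\mathbb Z}\vartheta_1(l/k)e^{-2\pi\mathrm ilx}$.

The kernel $\mathcal K$ has integral one and satisfies $|\mathcal K(x)|\lesssim k(1+k|x|)^{-4}$. Also $|1-\zeta_x|\lesssim(1+k|x|)/k$ and $|1+\zeta_x|^{-1}\lesssim1+k|x|$. So (19) gives
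$$
\delta(z(\zeta_x))\gtrsim nk^2(1+k|x|)^{-4},
$$
which exceeds 1 for large $n$. By (18),
$$
\mathbb E|S-\mu|\lesssim(nk^2)^{-\alpha/2}\int k(1+k|x|)^{2\alpha-4}dx\lesssim(n\log^2n)^{-\alpha/2}. \tag{20}
$$

*Step 3: estimating $S$.* The image of $[-1/8,1/8]$ under $z$ lies in $[n/4,n]$. Choose $6k$ points $\zeta_l$ in $[-1/8,1/8]$, with gaps $\gtrsim1/k$, such that each $t_l=z(\zeta_l)$ is an integer. Let $\widehat G(\zeta)=\sum_i\widehat g_i\zeta^i$ be the polynomial of degree less than $6k$ with $\widehat G(\zeta_l)=\widehat X_{t_l}$.

Let $|\zeta|=1/8$. Apply Hermite's remainder formula on the circle of radius $5/8$, together with (18) and (19). It shows that the interpolant of the exact values $G(\zeta_l)$ differs from $G(\zeta)$ by $\lesssim2^{-6k}n^{-\alpha/2}$ in mean. By the spacing of the nodes, the Lagrange basis polynomials are at most $C^k$ in modulus at $\zeta$. Cauchy's inequality and (17) now give, for $i\le k$,
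$$
\mathbb E|\widehat g_i-g_i|\lesssim8^k\big(2^{-6k}+kC^kn^{-\gamma}\big)\,n^{-\alpha/2}.
$$
For small $c'$, this is $O(n^{-\alpha/2-\gamma'})$ for some $\gamma'>0$. Define $\widehat\mu$ by replacing $g_i$ with $\widehat g_i$ in $S$. Then $\mathbb E|\widehat\mu-S|$ is negligible compared with (20). $\square$

### 5.7 Proof of Theorem 3

Use the functions $f$ and $g$ of Section 5.2 with $N\asymp n^{\alpha/(2s+2\nu+\alpha-1)}$. The exponent is less than one because $s+\nu>1/2$. With this choice $\tau_jN^{-1/2}\asymp N^{-s}$.

Let $f^\circ$ have Fourier coefficients $\epsilon_{|\omega|}\widetilde f(\omega)$. Then $K^\circ*f^\circ=g$. By (9), $\|f^\circ\|_2=\|f\|_2\gtrsim cN^{-s}$.

Let $f_i$ and $f_i^\circ$ be the Littlewood–Paley blocks at frequency $2^i$. By (8) with $q=2$,
$$
2^{is}\|f_i\|_2\lesssim c\,(2^i/N)^{s+\nu}\min\{1,(N/2^i)^{R+1}\}.
$$
The Salem–Zygmund inequality (Kahane, 1985, Chapter 6) gives
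$$
P\big(\|f_i^\circ\|_\infty>x\|f_i\|_2\big)\le C2^ie^{-x^2/C}.
$$
By the Borel–Cantelli lemma, for almost every sequence of signs,
$$
\|f_i^\circ\|_\infty\lesssim(i+\log n)^{1/2}\|f_i\|_2\quad\text{for all }i\text{ and }n.
$$
Summing over $i$ gives $\|f^\circ\|_{\mathcal B^s_{\infty,1}}\lesssim c\sqrt{\log n}$.

The construction is linear in $c$, so we may take $c$ to be a small multiple of $(\log n)^{-1/2}$. Then $f^\circ$ lies in the ball. Lemma 1 and Le Cam's lemma, applied to $f^\circ$ and $0$, complete the proof. $\square$

## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2, 1095–1107.

Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. *J. Statist. Plann. Inference* 148, 1–19.

Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *J. Amer. Statist. Assoc.* 86, 704–708.

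Hall, P., Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 339–351.

Hall, P., Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jirak, M., Meister, A., Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

Johnstone, I. M., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. B* 66, 547–573.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Koul, H. L., Surgailis, D. (1997). Asymptotic expansion of M-estimators with long-memory errors. *Ann. Statist.* 25, 818–850.

Kulik, R., Sapatinas, T., Wishart, J. R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. *Appl. Comput. Harmon. Anal.* 38, 357–384.

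Lepski, O. V., Mammen, E., Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25, 929–947.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Schmeisser, H.-J., Triebel, H. (1987). *Topics in Fourier Analysis and Function Spaces.* Wiley.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* 42, 2557–2585.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* 24, 466–484.

Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. *J. Statist. Plann. Inference* 64, 45–55.

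Wishart, J. R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. *J. Statist. Plann. Inference* 143, 867–881. arXiv:1208.4441.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.
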